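# The Optimal Complexity of Pseudo-Spherical Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-spherical contrastive divergence (PS-CD) trains energy-based models (EBMs) by maximizing the $\gamma$-score. For energies bounded by $K$, its original analysis needs order $e^{12\gamma K}\epsilon^{-6}$ samples to reach gradient norm $\epsilon$. In this paper, we determine the optimal cost under the same assumptions, for every $\gamma>-1$. Training takes order $e^{2|\gamma|K}\epsilon^{-4}$ data samples, $e^{2|\gamma|\min\{1,1+\gamma\}K}\epsilon^{-4}$ negative samples and $\epsilon^{-4}$ gradient evaluations, and one algorithm attains all three bounds. For $\gamma<0$, it spends exponentially fewer negative samples per step than any stand-alone gradient estimator needs. The matching lower bounds lose no logarithmic factor, and they cover all randomized algorithms with a dimension-free budget, including those that store and replay samples.

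## 1 Introduction

Energy-based models describe a distribution through an unnormalized density. They are usually trained by contrastive divergence (CD) [1], which compares energy gradients on data with energy gradients on "negative" samples from the model. Yu, Song, Song and Ermon [2] extended this scheme from the likelihood to the $\gamma$-score [3]. Their method, PS-CD, reweights both batches by $e^{-\gamma E_\theta}$, and in their experiments it improves sample quality and resistance to contamination.

The guarantees of [2] suggest that reweighting is very expensive. If the energy is bounded by $K$ and its gradient by $L$, their Theorem 4 asks for order $e^{8\gamma K}L^2\epsilon^{-2}\log(1/\delta)$ samples per gradient. Their convergence result, Theorem 5, uses batch sizes that depend on the unknown gradient norm. Even its more favorable variant, Theorem 6, costs order $e^{12\gamma K}\epsilon^{-6}$ samples when gradients have size $\epsilon$. Negative $\gamma$, which gave their best FID scores, is not covered. Standard importance sampling theory improves these exponents, but does not tell us whether better proposals or a replay buffer could do better still.

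In this paper, we answer this question separately for data samples, negative samples and gradient evaluations. We first show that PS-CD with a fixed batch size needs only order $e^{2|\gamma|K}\epsilon^{-4}$ samples. We then derive *thinned PS-CD*, whose number of gradient evaluations does not depend on $K$ or $\gamma$. For $\gamma<0$ it also lowers the exponent for negative samples from $2|\gamma|K$ to $2|\gamma|(1+\gamma)K$. Finally, we prove that none of the three costs can be reduced by more than a universal constant.

## 2 Preliminaries

### 2.1 Energy-Based Models and the $\gamma$-Score

Let $p$ be the data distribution and $\mu$ the uniform probability measure on the sample space $\mathcal X$. For $\theta\in\mathbb R^d$, put $\bar q_\theta=e^{-E_\theta}$ and $Z_\theta=\mathbb E_\mu[\bar q_\theta]$. The model $q_\theta$ has density $\bar q_\theta/Z_\theta$ with respect to $\mu$. For $\gamma>-1$, the negative $\gamma$-score is, up to an additive constant,
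$$
\mathcal L(\theta)=-\frac1\gamma\log\mathbb E_p[e^{-\gamma E_\theta}]+\frac1{1+\gamma}\log\mathbb E_\mu[e^{-(1+\gamma)E_\theta}]. \tag{1}
$$
At $\gamma=0$, the first term is read as $\mathbb E_p[E_\theta]$. Let $w_\theta=e^{-\gamma E_\theta}$, $\tilde p_\theta\propto w_\theta p$ and $r_\theta\propto w_\theta q_\theta$. Differentiating gives
$$
\nabla\mathcal L(\theta)=\mathbb E_{\tilde p_\theta}[\nabla_\theta E_\theta]-\mathbb E_{r_\theta}[\nabla_\theta E_\theta]. \tag{2}
$$
PS-CD draws $N$ independent points $x_i^+\sim p$ and $N$ independent points $x_i^-\sim q_\theta$, and uses
$$
\hat g=\frac{\sum_i w_\theta(x_i^+)\nabla_\theta E_\theta(x_i^+)}{\sum_i w_\theta(x_i^+)}-\frac{\sum_i w_\theta(x_i^-)\nabla_\theta E_\theta(x_i^-)}{\sum_i w_\theta(x_i^-)}. \tag{3}
$$

### 2.2 Assumptions and Costs

We keep the assumptions of [2], including exact sampling from $q_\theta$.

**Assumption 1.** The energy is continuously differentiable in $\theta$, with $|E_\theta(x)|\le K$ and $\|\nabla_\theta E_\theta(x)\|\le L$ for all $\theta$ and $x$.

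**Assumption 2.** The gradient $\nabla\mathcal L$ is $M$-Lipschitz, and the initial point $\theta_1$ satisfies $\mathcal L(\theta_1)-\inf\mathcal L\le\Delta$.

**Definition 1.** A point $\theta$ is an *$\epsilon$-solution* if $\|\nabla\mathcal L(\theta)\|\le\epsilon$ and $\mathcal L(\theta)\le\mathcal L(\theta_1)+\Delta$.

The second condition excludes high plateaus on which a bounded energy has saturated.

**Definition 2.** An *algorithm* makes adaptive, randomized calls of four kinds: draw from $p$, draw from $q_\theta$, evaluate $E_\theta(x)$, or evaluate $\nabla_\theta E_\theta(x)$. It chooses $\theta$ and $x$ freely. Its costs are:

- $n_+$, the number of draws from $p$;
- $n_-$, the number of draws from the model plus the number of other new points $x$ that it introduces, such as draws from $\mu$;
- $n_\nabla$, the number of gradient evaluations.

Replaying a stored point adds nothing to $n_+$ or $n_-$. Throughout, $c$ and $C$ denote positive universal constants, and
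$$
\kappa_+=e^{2|\gamma|K},\qquad \kappa_-=e^{2|\gamma|\min\{1,1+\gamma\}K},\qquad \mathcal N=\frac{\Delta ML^2}{\epsilon^4}.
$$

## 3 Training EBMs with Thinned Samples

In this section, we replace the weights in (3) by rejection steps. Proofs for this section are in Appendix A.

### 3.1 Thinning

Accept a proposal $x$ with probability
$$
e^{-\gamma E_\theta(x)-|\gamma|K}\in[1/\kappa_+,1]. \tag{4}
$$
This turns draws from $p$ into draws from $\tilde p_\theta$, and draws from $q_\theta$ into draws from $r_\theta$.

For $\gamma<0$, the target $r_\theta$ lies between $q_\theta$ and $\mu$, so a mixture of the two is a better proposal. The right mixing weight depends on $Z_\theta$, which we replace by an estimate.

**Lemma 1.** Let $-1<\gamma<0$, $Z^\circ=e^{-(1+2\gamma)K}$ and $\hat Z>0$. Draw $x$ from $q_\theta$ with probability $\hat Z/(\hat Z+Z^\circ)$, and from $\mu$ otherwise. Accept it with probability
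$$
\frac{s(x)^{1+\gamma}}{1+s(x)},\qquad s(x)=\frac{\bar q_\theta(x)}{Z^\circ}.
$$
This probability lies in $[1/(2\kappa_-),1]$. The law of an accepted point is within total variation distance $|\hat Z/Z_\theta-1|$ of $r_\theta$.

### 3.2 Tracking the Partition Function

Estimating $Z_\theta$ afresh at every step would cancel the gain. Instead, we take steps of fixed length, update the estimate by the ratio between consecutive models, and reset it occasionally.

**Algorithm 1: Thinned PS-CD.** The inputs are a step length $\eta$, a batch size $N$ and a horizon $T$. Put $T_0=\lceil\sinh^{-2}(L\eta)\rceil$, where $\sinh^{-2}$ means $1/\sinh^2$. For $t=1,\dots,T$:

1. If $\gamma<0$, compute $\hat Z_t$ from fresh points.
   - If $T_0$ divides $t-1$, average $\bar q_{\theta_t}$ over $\lceil e^{2K}N\rceil$ draws from $\mu$.
   - Otherwise, multiply $\hat Z_{t-1}$ by the average of $\bar q_{\theta_t}/\bar q_{\theta_{t-1}}$ over $N$ draws from $q_{\theta_{t-1}}$.
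2. Thin draws from $p$ by (4) until $N$ points $x_i^+$ are accepted.
3. Collect $N$ accepted points $x_i^-$, using (4) on $q_{\theta_t}$ if $\gamma\ge0$ and Lemma 1 with $\hat Z_t$ if $\gamma<0$.
4. Set $\hat g_t=\frac1N\sum_i[\nabla_\theta E_{\theta_t}(x_i^+)-\nabla_\theta E_{\theta_t}(x_i^-)]$ and $\theta_{t+1}=\theta_t-\eta\hat g_t/\|\hat g_t\|$, with $0/0=0$.

Return a uniformly random element of $\theta_1,\dots,\theta_T$.

## 4 Theoretical Analysis

In this section, we study the cost of one gradient, the cost of training, and the optimality of both. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

### 4.1 Sample Complexity

**Theorem 1.** Suppose Assumption 1 holds.

(a) For all $N$ and $\epsilon>0$, the estimator (3) satisfies
$$
\mathbb P\big(\|\hat g-\nabla\mathcal L(\theta)\|>\epsilon\big)\le 6\exp\Big(-\frac{N\epsilon^2}{96\kappa_+L^2}\Big).
$$

(b) Let $\epsilon\le L/20$ and $\delta\le1/12$. Suppose an algorithm with a bounded number of calls estimates $\nabla\mathcal L(\theta_1)$ within $\epsilon$ with probability $1-\delta$ on every instance. Then, in the worst case over instances,
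$$
\mathbb En_+\ge c\,\kappa_+\frac{L^2\log(1/\delta)}{\epsilon^2},\qquad 
\mathbb En_-\ge c\,e^{2\min\{|\gamma|,1+\gamma\}K}\frac{L^2\log(1/\delta)}{\epsilon^2}.
$$

Thus the factor $e^{8\gamma K}$ in [2, Theorem 4] can be replaced by $e^{2|\gamma|K}$, and no estimator does better.

### 4.2 Convergence

We now assume $\epsilon^2\le\min\{\Delta M,L^2\}$. The first result concerns the unmodified estimator.

**Theorem 2.** Under Assumptions 1 and 2, run $\theta_{t+1}=\theta_t-\hat g_t/M$ with the estimator (3) and any fixed batch size $N$. With probability at least $1-\delta$,
$$
\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2M\Delta}T+\frac{192\kappa_+L^2}N\Big(2+\frac{\log(1/\delta)}T\Big),
$$
$$
\max_{t\le T}\mathcal L(\theta_t)\le\mathcal L(\theta_1)+\frac{96\kappa_+L^2}{MN}\big(2T+\log(1/\delta)\big).
$$

Take $T=\lceil80\Delta M/\epsilon^2\rceil$ and $N=\lceil C\kappa_+L^2/\epsilon^2\rceil$. By Markov's inequality, a random iterate is an $\epsilon$-solution with probability at least $0.9$, and all three costs are $O(\kappa_+\mathcal N)$. Thinning reduces two of them.

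**Theorem 3.** Under Assumptions 1 and 2, run Algorithm 1 with $\eta=10^{-5}\epsilon/M$, $N=\lceil10^{10}L^2/\epsilon^2\rceil$ and $T=\lceil40\Delta/(\eta\epsilon)\rceil$. Its output is an $\epsilon$-solution with probability at least $0.9$, and
$$
n_\nabla\le C\mathcal N,\qquad \mathbb En_+\le C\kappa_+\mathcal N,\qquad 
\mathbb En_-\le C\kappa_-\mathcal N+\mathbf 1_{\gamma<0}\,Ce^{2K}\Big(1+\frac{\Delta L^2}M\Big)\frac{L^2}{\epsilon^2}.
$$

The last term has lower order in $1/\epsilon$. For $-1<\gamma<0$, the exponent $|\gamma|(1+\gamma)$ in $\kappa_-$ is strictly below the exponent $\min\{|\gamma|,1+\gamma\}$ in Theorem 1(b). At $\gamma=-1/2$, for example, an isolated gradient costs a factor $e^K$ in negative samples, while a training step costs $e^{K/2}$ on average as $\epsilon\to0$.

### 4.3 Optimality

A lower bound has to allow replay, because a rare sample of high weight is costly to find but cheap to reuse.

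**Theorem 4.** There is a universal $c>0$ with the following property. Let $\gamma>-1$,
$$
\Delta\le c\min\Big\{K,\frac1{1+|\gamma|},\frac{L^2}M\Big\},\qquad \epsilon^2\le c\Delta M,
$$
and let $Q$ be any positive integer. There is a dimension $d$ in which every algorithm that makes at most $Q$ calls, and returns an $\epsilon$-solution with probability at least $2/3$ on all instances satisfying Assumptions 1 and 2, has worst-case costs
$$
\mathbb En_+\ge c\,\kappa_+\mathcal N,\qquad \mathbb En_-\ge c\,\kappa_-\mathcal N,\qquad \mathbb En_\nabla\ge c\,\mathcal N.
$$

The bounds do not depend on $Q$, so no dimension-free amount of replay helps. Algorithm 1 belongs to this class once it is stopped at 100 times its expected number of calls.

**Corollary 1.** In the range of Theorem 4 and for sufficiently small $\epsilon$, the dimension-free minimax costs are $\Theta(\kappa_+\mathcal N)$, $\Theta(\kappa_-\mathcal N)$ and $\Theta(\mathcal N)$, with universal constants. Algorithm 1 attains all three. For $\gamma\ge0$, unmodified PS-CD attains the first two.

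The proof of Theorem 4 assigns a subspace $V_S$ to each set $S$ of informative samples. Gradients of samples in $S$ never lead out of $V_S$, however often they are evaluated. Reaching a solution takes order $\Delta M/\epsilon^2$ stages, and each stage requires $S$ to grow by order $L^2/\epsilon^2$. We then place the informative samples where they are found only at rate $1/\kappa_+$ or $1/\kappa_-$.

## 5 Related Work

**Importance Sampling.** Agapiou et al. [4] bound the error of self-normalized importance sampling by the second moment of the normalized weights, which here is at most $\kappa_+$. Theorem 1(a) is a high-probability version of that estimate, and Theorem 2 combines it with the usual descent argument [5]. We regard these two results as applications of known tools. The mixture in Lemma 1 follows the balance heuristic [6], and tracking the partition function during training is due to Desjardins et al. [7]. Our contribution there is the exponent $\kappa_-$ and its optimality.

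**Exponentially Weighted Objectives.** Okuno [8] minimizes density power and $\gamma$-divergences by stochastic gradients. Gladin et al. [9] and Iashchinskaia and Gladin [10] study stochastic LogSumExp minimization, with rates for convex problems. Our loss is nonconvex and involves two sampling distributions.

**Lower Bounds for Stationary Points.** We borrow the chain objective, random rotation and soft projection from Carmon et al. [11]. Arjevani et al. [12] prove an $\Omega(\epsilon^{-4})$ bound under bounded variance, with a fresh random seed in each round. Foster et al. [13] show that sample and oracle complexity can differ for convex problems. Closest to Theorem 4, Chen et al. [14] allow persistent reuse and prove that $\tilde\Omega(\epsilon^{-3})$ evaluations are needed for smooth sample losses. Theorem 4 counts distinct samples, under bounded sample gradients and a smooth population loss. Recording which samples were used is in the spirit of fingerprinting [15], and realizing a prescribed vector field as a gradient is in the spirit of [16].

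## 6 Conclusion

We have determined the data, negative-sample and gradient complexity of training EBMs with the $\gamma$-score, under the assumptions of the original PS-CD analysis. The upper bounds hold for all $\Delta$. The training lower bound needs the stated range of $\Delta$ and both conditions of Definition 1. Its instances have very large dimension and are piecewise constant in $x$. Better rates may be possible in low dimension or for energies that are smooth in $x$, and we have not treated the error of approximate MCMC.

## Appendix A: Proofs of the Upper Bounds

We write $g_t=\nabla\mathcal L(\theta_t)$.

### A.1 Proof for Theorem 1(a)

We use Bernstein's inequality in Hilbert space [17]. For independent centered vectors with $\|X_i\|\le B$ and $\sum_i\mathbb E\|X_i\|^2\le v$,
$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2Bu/3}\Big).
$$

Consider one ratio in (3). Rescale its weights to lie in $[1/\kappa_+,1]$, and let $m\ge1/\kappa_+$ be their mean. Let $\phi_i$ be the energy gradients and $\bar\phi=\mathbb E[w\phi]/m$. The error of the ratio is $\sum_iX_i/\sum_iw_i$, where $X_i=w_i(\phi_i-\bar\phi)$. These vectors are centered, $\|X_i\|\le2L$, and
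$$
\mathbb E\|X_i\|^2\le\mathbb E[w\|\phi-\bar\phi\|^2]\le mL^2.
$$

The error never exceeds $2L$, so fix $s\le2L$. Bernstein's inequality with $u=\frac25Nms$ gives probability at most $2e^{-Nms^2/(24L^2)}$. Chernoff's bound gives
$$
\mathbb P\Big(\sum_iw_i\le\tfrac25Nm\Big)\le e^{-9Nm/50}\le e^{-Nms^2/(24L^2)}.
$$
Outside these two events the error is at most $s$. Apply this to both ratios with $s=\epsilon/2$. ∎

### A.2 Proof for Theorem 2

Put $v=96\kappa_+L^2/N$ and $X_t=\|\hat g_t-g_t\|^2/v$. Conditionally on the past, $\mathbb P(X_t>s)\le6e^{-s}$, so
$$
\mathbb Ee^{X_t/2}\le\int_0^\infty\min\{1,6/u^2\}\,du=2\sqrt6<e^2.
$$
Iterated conditioning and Markov's inequality give $\sum_tX_t\le4T+2\log(1/\delta)$ with probability at least $1-\delta$. By smoothness,
$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\|g_t\|^2}{2M}+\frac{vX_t}{2M}.
$$
Summing proves both claims. ∎

### A.3 Proof for Lemma 1

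We have $s(x)\in[e^{-2|\gamma|K},e^{2(1+\gamma)K}]$. Hence
$$
1\ge\frac{s^{1+\gamma}}{1+s}\ge\frac12\min\{s^{1+\gamma},s^\gamma\}\ge\frac1{2\kappa_-}.
$$
With $W=\hat Z/Z_\theta$, the proposal density is proportional to $1+Ws$. The accepted law is therefore $r_\theta$ reweighted by $(1+Ws)/(1+s)$, which lies between $1$ and $W$. Its density with respect to $r_\theta$ is at least $\min\{W,1/W\}\ge1-|W-1|$. ∎

### A.4 Proof for Theorem 3

**Tracking.** A random variable in $[e^{-a},e^a]$ with mean $m$ has variance at most $(e^a-m)(m-e^{-a})\le m^2\sinh^2a$.

Let $W_t=\hat Z_t/Z_{\theta_t}$. At a reset, $W_t$ has mean one and second moment at most $1+1/N$. At other steps, $\bar q_{\theta_t}/\bar q_{\theta_{t-1}}$ lies in $[e^{-L\eta},e^{L\eta}]$ and has mean $Z_{\theta_t}/Z_{\theta_{t-1}}$ under $q_{\theta_{t-1}}$. So $W_t/W_{t-1}$ has conditional mean one and conditional second moment at most $1+\sinh^2(L\eta)/N$.

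Since $(T_0-1)\sinh^2(L\eta)\le1$, we obtain $\mathbb EW_t=1$ and $\mathbb EW_t^2\le e^{2/N}$. Thus $\mathbb E|W_t-1|\le2/\sqrt N$.

**Descent.** By (2) and Lemma 1, the conditional bias of $\hat g_t$ is at most $2L|W_t-1|$, and it is zero if $\gamma\ge0$. Its conditional variance is at most $2L^2/N$. Hence $\mathbb E\|\hat g_t-g_t\|\le6L/\sqrt N$.

Smoothness and the inequality $\langle g_t,\hat g_t/\|\hat g_t\|\rangle\ge\|g_t\|-2\|\hat g_t-g_t\|$ give
$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\|g_t\|+e_t,\qquad e_t=2\eta\|\hat g_t-g_t\|+M\eta^2/2.
$$
Here $\mathbb Ee_t\le13\cdot10^{-5}\eta\epsilon$ and $T\eta\epsilon\le41\Delta$. So $\sum_te_t\le\Delta$ with probability at least $0.95$.

On this event, all iterates have loss at most $\mathcal L(\theta_1)+\Delta$, and $\frac1T\sum_t\|g_t\|\le2\Delta/(\eta T)\le\epsilon/20$. Markov's inequality gives the success probability.

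**Costs.** We have $n_\nabla=2NT\le C\mathcal N$. Thinning uses at most $\kappa_+NT$ data draws and $2\kappa_-NT$ negative draws in expectation. The ratio updates use at most $NT$ more. Finally, $1/T_0\le\min\{1,\sinh^2(L\eta)\}\le2L^2\eta^2$, so there are at most $1+2TL^2\eta^2\le1+C\Delta L^2/M$ resets. ∎

## Appendix B: Proofs of the Lower Bounds

Take $\theta_1=0$, and put
$$
k=\min\{K/2,(1+|\gamma|)^{-1}\},\qquad K'=K-k,\qquad \Lambda=e^{2K'}.
$$
For $0\le a\le|\gamma|$ we have $\Lambda^a\ge e^{-2}e^{2aK}$. Every hard energy is a base energy $E^\circ(x)\in[-K',K']$ plus a perturbation of size at most $k$ on a set $H$.

We divide $\mathcal X=[0,1)$ into $n$ equal cells. We assign *types* to the cells in prescribed rational proportions, in uniformly random order. The energy and the density of $p$ depend on $x$ only through its type, which we reveal whenever a call touches the cell.

The likelihood of a history depends only on the types of the touched cells. The remaining types therefore stay in uniformly random order. If there are at most $Q$ calls and $n\ge2Q$, a probe of an untouched cell hits a class of types of total volume $v$ with conditional probability at most $2v$. A lower bound on average over random instances implies the same bound for some fixed instance.

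### B.1 Proof for Theorem 1(b)

Use two types, $H$ and its complement. Let $d=1$ and $E_\theta=E^\circ+k\sin(L\theta/k)\mathbf 1_H$. Then $\mathcal L'(0)=L(\tilde p_0(H)-r_0(H))$. Put $a=10\epsilon/L$, and consider two pairs of hypotheses.

- *Data.* Let $\mu(H)=1/2$. Let $E^\circ=-\operatorname{sgn}(\gamma)K'$ on $H$, with the opposite value elsewhere. Let $p$ give $H$ the odds $\Lambda^{-|\gamma|}(1\pm a)$.
- *Model.* Let $E^\circ=-K'$ on $H$ and $E^\circ=K'$ elsewhere, with $p$ uniform off $H$. Let $\mu$ give $H$ the odds $\Lambda^{-1-\gamma}(1\pm a)$, up to arbitrarily fine rational approximation. The odds of $H$ under $q_\theta$ are then $\Lambda^{-\gamma}(1\pm a)$ times a common factor in $[1/e,e]$.

In the first pair the odds of $H$ under $\tilde p_0$ are $1\pm a$, and in the second this holds under $r_0$. In both, the two gradients differ by more than $2\epsilon$, so the algorithm yields a test with error at most $\delta$.

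As $n\to\infty$, the transcript is within total variation $o(1)$ of one in which draws land in untouched cells and the observed types are fresh Bernoulli variables. The KL divergence between Bernoulli laws with odds $o(1+a)$ and $o(1-a)$ is at most $Ca^2\min\{o,1/o\}$. By the chain rule, the divergence between the two idealized transcripts is at most
$$
Ca^2\Lambda^{-|\gamma|}\mathbb En_++o(1)\qquad\text{or}\qquad Ca^2\Lambda^{-\min\{|\gamma|,1+\gamma\}}\mathbb En_-+o(1),
$$
respectively. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [18, Lemma 2.6]. For large $n$ the divergence is therefore at least $\log(1/(6\delta))$, which proves the claim. ∎

### B.2 Subspaces That Record Their Samples

Fix integers $b\ge T\ge1$. In the rest of this appendix, $T$ counts stages. Let $[J]$ be a large set of sample *labels*.

Let $\mathcal H=\bigoplus_{t=1}^T\mathcal H_t$, with each block a copy of $\mathbb R^D$. Each block contains orthonormal vectors $u_t$ and $e_I$, for $\emptyset\ne I\subseteq[J]$. For $z\notin A\subseteq[J]$, define in each block
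$$
\xi(A,z)=(1+1/b)^{-|A|/2}\sum_{B\subseteq A}b^{-|B|/2}e_{B\cup\{z\}}.
$$
For fixed $A$, these vectors are orthonormal. Block $t$ contains two kinds of *tokens*:
$$
\begin{aligned}
v_{t,A,z}&=u_t+8\sqrt b\,\xi(A,z)+J^{-1}e', &&|A|=(t-1)b,\ z\notin A, &&\text{owned by }A\cup\{z\},\\
\bar v_{t,A}&=u_t+J^{-1}e', &&|A|=tb, &&\text{owned by }A.
\end{aligned}
$$
Each token has its own extra orthonormal basis vector $e'$, so the tokens are linearly independent.

Let $V_S$ be the span of the tokens owned by subsets of $S$. It is a direct sum over blocks, and $V_S\cap V_{S'}=V_{S\cap S'}$. Call $S$ *small* if $|S|<Tb$. Write $s_t(y)=\langle u_t,y\rangle$, and let $\mathcal B$ be the set of $y\in\mathcal H$ whose blocks all have norm at most one.

**Lemma 2.** If $y\in V_S\cap\mathcal B$ and $|S|<tb$, then $|s_t(y)|<1/4$.

*Proof.* Block $t$ of $V_S$ is spanned by tokens $v_{t,A,z}$ with $A\cup\{z\}\subseteq S$. In that block, put
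$$
\xi^*=(1+1/b)^{-(t-1)b/2}\sum_{\emptyset\ne I\subseteq S}b^{-(|I|-1)/2}e_I.
$$
The binomial theorem gives $\langle\xi^*,\xi(A,z)\rangle=1$ for these tokens, and
$$
\|\xi^*\|^2\le b(1+1/b)^{|S|-(t-1)b}\le eb.
$$
So $u_t-\xi^*/(8\sqrt b)$ is orthogonal to $V_S$, and $|s_t(y)|\le\sqrt e/8<1/4$. ∎

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $s_0=1$, define
$$
h(y)=-\sum_{t=1}^T\Psi(s_{t-1})(1+s_t).
$$
On $\mathcal B$ we have $-2T\le h\le0$ and $\nabla h=-\sum_ta_tu_t$, where
$$
a_t=\Psi(s_{t-1})+\Psi'(s_t)(1+s_{t+1})\in[0,C]. \tag{5}
$$
The second term is absent for $t=T$.

### B.3 Sample Functions That Preserve the Subspaces

**Lemma 3.** Let $\mathcal V$ be a finite family of subspaces, closed under intersection, and let $\lambda>0$. There are $\tau>0$ and a smooth map $\Pi$ with $\|D\Pi\|\le3$ and $\|\Pi y-y\|\le\lambda$ such that, for every $V\in\mathcal V$,
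$$
\Pi(V)\subseteq V,\qquad \Pi y=\Pi P_Vy\quad\text{whenever }\operatorname{dist}(y,V)<\tau.
$$
Here $P_V$ is the orthogonal projection onto $V$.

*Proof.* List the subspaces as $V^1,\dots,V^m$ in order of nondecreasing dimension, with projections $P_j$. Choose a smooth $\varphi$ on $[0,\infty)$ that vanishes near zero, equals $s$ for $s\ge1$, and satisfies $\varphi(s)\le s$ and $0\le\varphi'\le1+1/m$. Let
$$
\pi_j(y)=P_jy+\lambda_j\varphi\Big(\frac{\|y-P_jy\|}{\lambda_j}\Big)\frac{y-P_jy}{\|y-P_jy\|},\qquad 0<\lambda_j\le\lambda/m.
$$
This map is smooth and $(1+1/m)$-Lipschitz, and it equals $P_j$ near $V^j$. It moves points toward $P_jy$, and it moves only points within $\lambda_j$ of $V^j$.

Put $\Pi_j=\pi_1\circ\dots\circ\pi_j$. We choose the $\lambda_j$ inductively so that $\Pi_j$ preserves every $V\in\mathcal V$, and $\Pi_j=\Pi_jP_i$ within some distance $\tau_j>0$ of each $V^i$ with $i\le j$. The case $j=1$ holds because $V^1$ lies in every $V$.

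If $V\supseteq V^j$, then $\pi_j$ preserves $V$. Also $\Pi_j=\Pi_jP_j$ near $V^j$.

Now let $V\not\supseteq V^j$, which includes every $V^i$ with $i<j$. Then $V\cap V^j=V^l$ for some $l<j$. For small enough $\lambda_j$, every point within $\lambda_j$ of both $V$ and $V^j$ is at distance less than $\tau_{j-1}$ from $V^l$.

Suppose $y$ is within $\lambda_j$ of $V$ and $\pi_jy\ne y$. Then $y$ and $\pi_jy$ both lie in this neighborhood of $V^l$, and they have the same projection on $V^l$. Hence $\Pi_{j-1}\pi_jy=\Pi_{j-1}y$. So $\Pi_j=\Pi_{j-1}$ within distance $\lambda_j$ of $V$, and the required properties for $V$ are inherited.

Take $\Pi=\Pi_m$, whose Lipschitz constant is at most $(1+1/m)^m<3$. ∎

**Lemma 4.** For every $\alpha\in(0,1)$ there are $J$, $D$, $\tau\in(0,1/4]$ and smooth functions $f_1,\dots,f_J$ on $\mathcal H$ such that, for $y\in\mathcal B$:

(i) $|f_z-h|\le\alpha$, $\|\nabla f_z\|\le C\sqrt b$ and $\|\frac1J\sum_z\nabla f_z-\nabla h\|\le\alpha$;

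(ii) if $S$ is small, $z\in S$ and $\operatorname{dist}(y,V_S)<\tau$, then $\nabla f_z(y)\in V_S$.

*Proof.* **Step 1: vectors at one point.** Fix $y\in\mathcal B$. If $y$ lies in no $V_S$ with $S$ small, put $g_z=\nabla h(y)$ for all $z$.

Otherwise, let $S$ be the smallest set with $y\in V_S$, and define $j\le T$ by $(j-1)b\le|S|<jb$. Lemma 2 and (5) give $a_t=0$ for $t>j$. Choose $A_t\subseteq S$ with $|A_t|=tb$ for $0\le t<j$, and put
$$
g_z=-\sum_{1\le t<j}a_t\bar v_{t,A_t}-a_j\mathbf 1_{z\notin A_{j-1}}v_{j,A_{j-1},z}.
$$
Then $g_z\in V_{S\cup\{z\}}$ and $\|g_z\|\le C\sqrt b$. Orthonormality of the vectors $\xi(A_{j-1},z)$ gives
$$
\Big\|\frac1J\sum_zg_z-\nabla h(y)\Big\|\le C\Big(\frac{Tb}J+\sqrt{\frac bJ}\Big).
$$
Fix $J\ge Tb$ so that this is at most $\alpha/20$.

**Step 2: vector fields.** Around each $y\in\mathcal B$, take an open ball on which $\nabla h$ varies by at most $\alpha/20$. Make it small enough to miss every $V_{S'}$, with $S'$ small, that does not contain $y$. Finitely many such balls cover $\mathcal B$.

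Combine their constant vectors $g_z$ by a smooth partition of unity. This gives smooth fields $G_z$ such that, on a neighborhood of $\mathcal B$,
$$
\|G_z\|\le C\sqrt b,\qquad \Big\|\frac1J\sum_zG_z-\nabla h\Big\|\le\frac\alpha{10}.
$$
If $S'$ is small and $y'\in V_{S'}$, every ball containing $y'$ has its center in $V_{S'}$. The set $S$ of that center lies in $S'$. Hence $G_z(y')\in V_{S'}$ for $z\in S'$.

**Step 3: functions.** Apply Lemma 3 to $\{V_S:S\text{ small}\}$, and set
$$
f_z(y)=h(\Pi y)+\langle G_z(\Pi y),y-\Pi y\rangle.
$$
Then
$$
\nabla f_z(y)=G_z(\Pi y)+D\Pi(y)^\top\Big[\nabla h(\Pi y)-G_z(\Pi y)+DG_z(\Pi y)^\top(y-\Pi y)\Big].
$$
The fields $G_z$ were fixed before $\lambda$, and $\|D\Pi\|\le3$ for every $\lambda$. So (i) holds for small $\lambda$.

In the situation of (ii), $\Pi y\in V_S$, so the first term is in $V_S$. Also $D\Pi(y)=D\Pi(P_{V_S}y)P_{V_S}$, so the second term is in $V_S$. Finally, decrease $\tau$ to at most $1/4$. ∎

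### B.4 Hiding the Subspaces

Embed $\mathbb R^D$ in $\mathbb R^{d'}$, with orthogonal projection $P$.

**Lemma 5.** Let $O$ be a uniformly random orthogonal matrix on $\mathbb R^{d'}$, and let $\tau'\le1$. A procedure adaptively requests at most $Q'<d'$ products, each of the form $O^\top\rho$ with $\|\rho\|\le1$ or $Ow$ with $w\in\mathbb R^D$. Except with probability $4Q'D/(\tau'^2(d'-Q'))$, every $PO^\top\rho$ is at distance less than $\tau'$ from the span of the previously requested vectors $w$.

*Proof.* Let $X$ be the span of the vectors $w$ and $O^\top\rho$ so far. The history determines $O$ on $X$. By invariance of Haar measure, $O$ is conditionally a uniform isometry from $X^\perp$ to $(OX)^\perp$.

A request $O^\top\rho$ with $\rho\notin OX$ therefore adds to $X$ a uniformly random unit vector $\zeta_i\in X^\perp$. These vectors are orthonormal, and $\mathbb E\|P\zeta_i\|^2\le D/(d'-Q')$. By Markov's inequality, $\sum_i\|P\zeta_i\|^2\le\tau'^2/4$ except with the stated probability.

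On this event, write $O^\top\rho=w+\zeta$, with $w$ in the requested span and $\zeta$ in the span of the $\zeta_i$. Then $\|P\zeta\|\le\tau'\|\zeta\|/2$ and $\|(I-P)\zeta\|\le1$. Hence $\|\zeta\|\le2/\sqrt3$ and $\|P\zeta\|<\tau'$. ∎

Let $d=Td'$, and split $\theta$ into blocks $\theta^{(t)}\in\mathbb R^{d'}$. With independent uniform orthogonal matrices $O_t$ and $\rho(u)=u/\sqrt{1+\|u\|^2}$, define
$$
Y(\theta)=\big(PO_t^\top\rho(\theta^{(t)})\big)_{t\le T}\in\mathcal B,\qquad R(\theta)=\frac14\sum_t\Big(\sqrt{1+\|\theta^{(t)}\|^2}-1\Big).
$$
Let $F=h(Y)+R$ and $F_z=f_z(Y)+R$.

Fix a smooth $\psi$ with $0\le\psi'\le1$ that is the identity up to $100$ and constant from $101$ on. Put $\Phi=T\psi(F/T)$ and $\Phi_z=T\psi(F_z/T)$. With $\nu=1/(100Q)$, add a rare label $0$ with
$$
\Phi_0=\Phi+\frac{1-\nu}\nu\Big(\Phi-\frac1J\sum_{z=1}^J\Phi_z\Big).
$$
Give label $0$ probability $\nu$, and each other label probability $(1-\nu)/J$. The mean of $\Phi_z$ is then exactly $\Phi$. All these functions are smooth and constant outside a compact set.

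**Lemma 6.** If $\alpha$ is small enough in terms of $T$, $b$ and $\nu$, then:

(i) $|\Phi_z|\le CT$ and $\|\nabla\Phi_z\|\le C\sqrt b$ for $0\le z\le J$;

(ii) $\|\nabla\Phi\|\le C\sqrt T$, $\|\nabla^2\Phi\|\le C$ and $\Phi(0)-\inf\Phi\le2T$;

(iii) if $s_T(Y(\theta))<1/2$ and $\Phi(\theta)\le\Phi(0)+100T$, then $\|\nabla\Phi(\theta)\|\ge1/8$.

*Proof.* We have $\|DY\|\le1$ and $\|\nabla R\|\le\sqrt T/4$, so Lemma 4(i) gives (i) for $z\ge1$. It also shows that the values and gradients of $\Phi_0-\Phi$ are at most $C\alpha\sqrt b/\nu$ in size, which gives (i) for $z=0$.

Each $s_t(Y(\theta))$ depends on one block and has gradient and Hessian norms at most $1$ and $6$. As a function of $s\in[-1,1]^T$, $h$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Also $\|\nabla^2R\|\le1/4$. So $\|\nabla F\|\le C\sqrt T$ and $\|\nabla^2F\|\le C$. Composing with $\psi$ adds at most $C\|\nabla F\|^2/T\le C$ to the Hessian. Since $F\ge-2T$ and $\Phi(0)=-1$, (ii) follows.

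In (iii) we have $F<100T$, so $\nabla\Phi=\nabla F$. Let $t$ be the first index with $s=s_t<1/2$. Then $a_t\ge1$ by (5). Write $u=O_tu_t$, $\rho=\rho(\theta^{(t)})$ and $m=\sqrt{1+\|\theta^{(t)}\|^2}$, so that $s=\langle u,\rho\rangle$ and $\|\rho\|^2=1-m^{-2}$. Block $t$ of $\nabla F$ is
$$
g=-\frac{a_t}m(u-s\rho)+\frac\rho4.
$$

- If $m^2\le2$, then $s^2\le1/2$ and $\langle g,u\rangle\le-\frac1{2\sqrt2}+\frac18<-\frac18$.
- If $m^2>2$ and $s\le0$, then $\langle g,\rho\rangle=-a_ts/m^3+\|\rho\|^2/4\ge\frac18$.
- If $m^2>2$ and $0<s<1/2$, the component of $g$ orthogonal to $u$ has norm at least $\frac14\sqrt{\|\rho\|^2-s^2}\ge\frac18$. ∎

### B.5 Proof for Theorem 4

**Scaling.** For a small universal $c_1$, put
$$
T=\lfloor c_1\Delta M/\epsilon^2\rfloor,\qquad b=\lfloor c_1L^2/\epsilon^2\rfloor,\qquad \sigma=\frac\Delta{800T\epsilon},\qquad \tilde\Phi_z(\theta)=\frac\Delta{8T}\Phi_z(\theta/\sigma),
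$$
and define $\tilde\Phi$ likewise. If the constant $c$ of the theorem is small, then $b\ge T\ge1$ and $Tb\ge c_1^2\mathcal N/4$. Gradients are multiplied by $100\epsilon$, so Lemma 6 gives
$$
|\tilde\Phi_z|\le\frac k2,\qquad \|\nabla\tilde\Phi_z\|\le\frac L2,\qquad \|\nabla\tilde\Phi\|^2\le Cc_1\Delta M,\qquad \|\nabla^2\tilde\Phi\|\le Cc_1M.
$$

Let $\ell_\beta(s)=\beta^{-1}\log(1+\beta s)$, with $\ell_0(s)=s$. For $|\beta|\le1+|\gamma|$ and $|s|\le k/2$, we have $\ell_\beta'\in[2/3,2]$ and $|\ell_\beta''|\le4|\beta|$. Since $|\beta|\Delta\le1$, for any $\omega\in[1/4,1]$ the function $\ell_\beta(\omega\tilde\Phi)$ is $(M/2)$-smooth. Its initial gap is at most $\Delta/2$.

The slope of $s\mapsto\ell_\beta(\omega s)$ is at least $1/6$. By Lemma 6(iii), whenever $s_T(Y(\theta/\sigma))<1/2$,
$$
\|\nabla\ell_\beta(\omega\tilde\Phi(\theta))\|>2\epsilon\quad\text{or}\quad \ell_\beta(\omega\tilde\Phi(\theta))>\ell_\beta(\omega\tilde\Phi(0))+2\Delta. \tag{6}
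$$

In both instances below, the cells of $H$ carry the labels $0,\dots,J$ in the proportions of Appendix B.4. Off $H$, the energy equals $E^\circ$ and does not depend on $\theta$.

**The data instance.** Let $E^\circ=-\operatorname{sgn}(\gamma)K'$ on $H$, with the opposite value elsewhere. Let $p(H)=1/(1+\Lambda^{|\gamma|})$, with $p$ uniform on $H$ and on its complement. On a cell with label $z$, put
$$
E_\theta=E^\circ+\ell_{-\gamma}(\tilde\Phi_z(\theta)).
$$
The first term of (1) is then a constant plus $\ell_{-\gamma}(\tilde\Phi/2)$. As $\mu(H)\to0$, the second term converges to a constant uniformly with its first two derivatives, and uniformly in the $O_t$. Choose $\mu(H)$ small enough that Assumption 2 holds, that (6) rules out $\epsilon$-solutions with $s_T<1/2$, and that $2Qe^{2K}\mu(H)\le1/4$.

**The model instance.** Use three regions $B_0$, $B_1$ and $H$, on which $e^{K'-E^\circ}$ takes the values $1$, $\Lambda$ and $\Lambda_H$. Take $\Lambda_H=\Lambda$ if $\gamma\ge0$, and $\Lambda_H=\Lambda^{|\gamma|}$ otherwise. Give the regions volumes proportional to these values raised to the power $-(1+\gamma)$, up to fine rational approximation. Let $p$ be uniform off $H$. On a cell with label $z$, put
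$$
E_\theta=E^\circ-\ell_{1+\gamma}(\tilde\Phi_z(\theta)).
$$
The three regions contribute nearly equally to $\mathbb E_\mu[e^{-(1+\gamma)E^\circ}]$. Thus $\mathcal L$ is a constant plus $\ell_{1+\gamma}(\omega\tilde\Phi)$, with $\omega\in[1/4,1/2]$. So Assumption 2 holds and (6) applies.

Comparing $H$ with $B_0$ gives $\mu(H)\le C\Lambda_H^{-1-\gamma}$. Comparing it with $B_0$ if $\gamma\ge0$, and with $B_1$ otherwise, gives $q_\theta(H)\le C\Lambda^{-\gamma}$ and $q_\theta(H)\le C(\Lambda_H/\Lambda)^{|\gamma|}$, respectively. In both cases,
$$
\mu(H)\le C/\kappa_-,\qquad \sup_\theta q_\theta(H)\le C/\kappa_-. \tag{7}
$$
Both instances satisfy Assumption 1.

**Many labels are needed.** Let $S\subseteq[J]$ be the set of nonzero labels at which the algorithm evaluates a gradient. Each call touches label $0$ for the first time with conditional probability at most $e^2\nu$. So label $0$ is touched with probability at most $1/12$.

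Every call can be simulated by the requests of Lemma 5. The products $O_t^\top\rho(\theta^{(t)}/\sigma)$ determine $Y(\theta/\sigma)$, and hence all energy values and the law $q_\theta$. A gradient needs one further product $O_tw_t$ in each block. For a label $z\ge1$, we can take $w=\nabla f_z(Y(\theta/\sigma))$. Treat the output as one last query.

Apply Lemma 5 to each block with $Q'=2Q+1$ and $\tau'=\tau/\sqrt T$, treating the other matrices, the cell arrangement and the sampling randomness as internal randomness. Choose $d'$ so that the total failure probability is at most $1/12$.

Suppose neither bad event occurs and $S$ is small. We claim that every requested $w$ lies in $V_S$. If this holds up to some call, Lemma 5 places the next $Y$ at distance less than $\tau$ from $V_S$, because $V_S$ is a direct sum over blocks. Lemma 4(ii) then places the next $w$ in $V_S$, proving the claim.

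The output also has $Y$ at distance less than $\tau\le1/4$ from $V_S$, and $P_{V_S}Y\in\mathcal B$. By Lemma 2 it has $s_T<1/2$, so it is not an $\epsilon$-solution. Success with probability $2/3$ therefore forces $\mathbb P(|S|\ge Tb)\ge1/2$, and
$$
\mathbb E|S|\ge Tb/2.
$$

**Counting.** Clearly $n_\nabla\ge|S|$. Each label in $S$ also requires a call that touches a new cell of $H$. Sum the conditional probabilities of such calls. In the data instance,
$$
\mathbb E|S|\le p(H)\,\mathbb En_++1/4,\qquad p(H)\le e^2/\kappa_+.
$$
In the model instance, data never land in $H$, and (7) gives $\mathbb E|S|\le C\,\mathbb En_-/\kappa_-$. Since $Tb\ge\max\{1,c_1^2\mathcal N/4\}$, the three bounds follow. ∎
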